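\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\Stat}{\mathsf{States}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\Tab}{\mathsf{Tab}}
\newcommand{\Acc}{\mathsf{Acc}}
\newcommand{\Sym}{\mathsf{Sym}}
\newcommand{\pay}{\mathsf{pay}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\ex}{\mathsf{ex}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\coll}{\mathsf{coll}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\slot}[2]{\langle #1,#2\rangle}
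\newcommand{\calM}{\mathcal{M}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\para}[1]{\medskip\noindent\emph{#1}}

\begin{document}

\title[Mixed Nash equilibria in concurrent deterministic games]
{Mixed Nash equilibria in concurrent deterministic games:\\
approximation is undecidable for two players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study mixed-strategy Nash equilibria in finite two-player concurrent
deterministic games, where a player sees the states and remembers her own
actions, but does not see those of her opponent. We prove that no algorithm,
given a game and a precision, computes the equilibrium payoffs to that
precision. This holds already for repeated games with a deterministic public
signal and unobserved stage payoffs, both for uniform equilibria and in the
limit of discounted or finitely repeated games. Hence the long-standing problem
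of characterising the equilibrium payoffs of two-player repeated games with
signals has no effective solution. The result also holds when the payoff of a
player is the largest state weight seen infinitely often, a class in which pure
equilibria can be found in polynomial time. Both theorems come from one
construction, the transfer game, in which a good equilibrium must encode a
finite system of permutations. The reduction starts from the undecidability
theorem for subgroup tests of Bowen, Chapman, Lubotzky and Vidick.
\end{abstract}

\maketitle

\section{Introduction}

In a concurrent game, the players move a token on a finite graph by choosing
actions simultaneously. Bouyer, Brenguier, Markey and Ummels~\cite{BBMU15}
studied the Nash equilibria of these games under an assumption that suits
distributed systems: a player sees where the token goes, but not what the others
played. For pure strategies they obtained a general method, the suspect game,
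and tight complexity bounds for many objectives. They left open how much of this
survives when the players randomise.

The classical way to randomise is for each player to draw one of her pure
strategies privately. Exact questions about randomised equilibria are known to
be undecidable in closely related models~\cite{UW11,BMS14}. Those proofs rely on
exact equalities between probabilities, so one may still hope to compute the
equilibrium payoffs up to a small error.

In game theory the question is much older. A concurrent game in which the next
state depends only on the actions is a \emph{repeated game with public signals}.
When actions are observed, the folk theorem describes the long-run equilibrium
payoffs by finitely many linear inequalities. Finding the corresponding
description for games with signals is a well-known problem, which has remained
open already for two players~\cite{RT11,MSZ15}. The two-player case looks
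favourable. A player who detects a deviation knows who is responsible, and the
harshest punishment is given by the value of a matrix game. Lehrer solved this
case when the players observe their payoffs~\cite{Leh92b}, and also when they
have a correlation device~\cite{Leh92a}.

\subsection*{Our contributions}
We show that there is no effective description in general. All our games are
finite, have two players and no chance moves, and their states are visible.
Strategies are mixed, so a player may remember her own random choices.

From a Turing machine we construct a repeated game with a deterministic public
signal and unobserved integer stage payoffs (Theorem~\ref{thm:repeated}). If the
machine halts, one strategy profile is an exact Nash equilibrium for every
horizon and every discount factor, and it pays $(0,0)$ in all but finitely many
rounds. If the machine does not halt, the two payoffs sum to at most $-1$ in
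every equilibrium, even an approximate one, for every horizon and every discount
factor. Consequently no algorithm approximates the set of uniform equilibrium
payoffs to a given precision, or the best total payoff that patient players can
obtain in equilibrium (Corollary~\ref{cor:repeated}).

We then prove a similar gap for games whose payoffs depend only on the states,
as in~\cite{BBMU15}: each player receives the largest of her weights among the
states visited infinitely often (Theorem~\ref{thm:states}). These preferences
are the ordered B\"uchi objectives with the maximise preorder of~\cite{BBMU15}.
Table~\ref{tab:summary} compares the results with the pure case. In both
theorems the payoffs are integers of unbounded size. If they are rescaled to
$[0,1]$, the precision has to be part of the input.

\begin{table}[t]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Two-player games & Pure strategies & Mixed strategies\\
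\midrule
Repeated, public signals & characterised~\cite{Tom98}
  & not approximable (Sect.~\ref{sec:repeated})\\
Concurrent, limsup weights & $\mathsf{P}$-complete~\cite{BBMU15}
  & not approximable (Sect.~\ref{sec:states})\\
\bottomrule
\end{tabular}
\medskip
\caption{Equilibrium payoffs in deterministic games with hidden actions}
\label{tab:summary}
\end{table}

The difficulty does not come from punishments, which our equilibria never use.
It comes from the correlation that two players can create through the signals
while keeping secrets from each other. In the \emph{transfer game} of
Section~\ref{sec:game}, the players produce such correlation in every round and
must consume it at the same rate. In Section~\ref{sec:wiring} we show that this
leaves them essentially one option, which is to rearrange what they have
produced. The rearrangements are permutations of the rounds, and the game can
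impose arbitrary local rules on them. Whether such rules can be approximately
satisfied is undecidable~\cite{BCLV24,BCV25}. This is the only deep result that
we use without proof.

\subsection*{Examples}
Two small games show the mechanisms at work. In the first one, player~$A$
chooses two strings $X_0$ and $X_1$, player~$B$ chooses an index~$c$ and a
string~$r$, and the next state is $X_c\oplus r$. Suppose that all choices are
uniform. Since $B$ remembers~$r$, she learns~$X_c$. She learns nothing about
$X_{1-c}$, and $A$ learns nothing about~$c$. One deterministic transition thus
performs an oblivious transfer.

In the second game, $B$ chooses a secret bit~$s$, player~$A$ chooses a table
$T\colon\{0,1\}\to\{0,1\}^L$, and the next state is $T(s)$. Suppose that $A$ is
meant to play a constant table, with a value drawn from some law~$\nu$. She can
instead draw $T(0)$ and $T(1)$ independently from~$\nu$. The state still has
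law~$\nu$, whatever $s$ is, so $B$ cannot notice the change. Yet $A$ learns~$s$
whenever $T(0)\neq T(1)$. A player who has to be unpredictable can therefore spy
on her opponent, and an equilibrium must resist such spying.

\subsection*{Related work}
Ummels and Wojtczak~\cite{UW11} proved that the exact constrained existence of
randomised Nash equilibria is undecidable in deterministic games with many
players. Bouyer, Markey and Stan~\cite{BMS14} did so for three players with
terminal rewards. Brice, Henzinger and Thejaswini~\cite{BHT26} recently showed
that the approximate problem can be solved in exponential time for stopping
games with visible actions. Approximation is known to be undecidable when the
\emph{state} is hidden~\cite{MHC03}. A repeated game has no hidden state.

For undiscounted repeated games with signals, descriptions are known in the
cases treated by Lehrer, for pure strategies with public signals~\cite{Tom98},
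and for communication equilibria~\cite{RT04}. Lehrer~\cite{Leh91} observed that
signals let the players correlate their actions. Gossner and Tomala~\cite{GT07}
used entropy to measure such correlation when a team punishes another player.
In discounted games with public signals, the limit payoffs of equilibria in
\emph{public} strategies are described by a family of linear
programs~\cite{FL94,FLT07}. Strategies that depend on one's own past actions can
do better~\cite{KO06}, and our theorem shows that no similar effective
description covers them.

Subgroup tests were introduced to refute the Aldous--Lyons
conjecture~\cite{BCLV24,BCV25}, building on
$\mathsf{MIP}^*=\mathsf{RE}$~\cite{JNVWY20}. The gap that we start from has also
been used to prove that quantum channel capacity is uncomputable~\cite{QC26}.
Several other ideas are borrowed. Storing oblivious transfers for later use is
due to Beaver~\cite{Bea95}, and bounding their conversions by entropy is
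standard in cryptography~\cite{WW10}. Hiding information among independent
samples of an innocent distribution comes from steganography~\cite{HLA02}.
Lemma~\ref{lem:dictator} is an elementary relative of the theorem of Friedgut,
Kalai and Naor~\cite{FKN02}.

\section{Definitions}

\subsection{General definitions}
We write $[n]=\{1,\dots,n\}$. For a sequence $(p_t)_t$, we write $p_{\le t}$ and
$p_{<t}$ for its prefixes. Logarithms are in base~$2$, and $H$ and $I$ denote
entropy and mutual information. The \emph{collision probability} of a random
variable~$Z$ is $\coll(Z)=\sum_z\Prob(Z=z)^2$. A \emph{self-coupling} of a
law~$\mu$ is a random pair whose two components have law~$\mu$. The
\emph{deficit} of a variable with values in a finite set~$S$ is $\log|S|$ minus
its entropy. We use three classical inequalities in the following weak
forms~\cite{CT06,Mar86}.
\begin{itemize}
\item \emph{Fano.} A bit that equals $1$ with probability~$p$ has entropy at
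  most $2\sqrt p$. If $Z$ takes at most $2^K$ values and differs from some
  function of~$Z'$ with probability~$p$, then $H(Z\mid Z')\le(K+2)\sqrt p$.
\item \emph{Pinsker.} A variable with deficit~$d$ is within total variation
  distance $\sqrt d$ of the uniform law.
\item \emph{Marton.} A variable with values in $S^V$ and deficit~$d$ can be
  coupled with a uniform one so that the expected number of coordinates where
  they differ is at most $\sqrt{|V|\,d}$.
\end{itemize}

\subsection{Concurrent games}
The players are $A$ and~$B$. When $i$ denotes a player, $j$ denotes the other
one.

\begin{definition}
An \emph{arena} consists of a finite set $\Stat$ with an initial state, finite
non-empty sets of actions $\Act_A$ and $\Act_B$, and a transition function
$\Tab\colon\Stat\times\Act_A\times\Act_B\to\Stat$. A \emph{pure strategy} of
player~$i$ is a map $\Stat^+\to\Act_i$. A \emph{mixed strategy} is a Borel
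probability measure on her pure strategies. Under a \emph{profile}
$\sigma=(\sigma_A,\sigma_B)$, the two pure strategies are drawn independently.
\end{definition}

By Kuhn's theorem (see~\cite{MSZ15}), a mixed strategy can equally be described
by letting the player randomise in each round, depending on the past states and
on her own earlier random choices. We equip arenas with two kinds of payoffs.

\begin{definition}
A \emph{repeated game with deterministic public signals} is an arena in which
$\Tab$ does not depend on the current state, together with stage payoffs
$\pay_i\colon\Act_A\times\Act_B\to\mathbb Z$. The state reached in round~$t$ is
the \emph{signal}~$p_t$. An \emph{evaluation} is a non-increasing sequence
$(\theta_t)_{t\ge1}$ of non-negative reals with sum~$1$. The payoff of~$i$ under
this evaluation is $\sum_t\theta_t\,\E[\pay_i\text{ in round }t]$.
\end{definition}

Stage payoffs are not announced to the players. The \emph{$n$-round game}
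corresponds to $\theta_t=1/n$ for $t\le n$, and the \emph{$\beta$-discounted
game} to $\theta_t=(1-\beta)\beta^{t-1}$. Every evaluation is a convex
combination of $n$-round evaluations, with coefficients
$n(\theta_n-\theta_{n+1})$.

\begin{definition}
A \emph{limsup game} is an arena in which each state has an integer weight for
each player. The payoff of a player is the expectation of the largest of her
weights among the states visited infinitely often.
\end{definition}

\subsection{Nash equilibria}
A profile is an \emph{$\eps$-equilibrium} if no player can raise her payoff by
more than~$\eps$ by changing her strategy alone. A \emph{Nash equilibrium} is a
$0$-equilibrium. The \emph{welfare} of a profile, or of a payoff vector, is the
sum of the two payoffs.

In a repeated game, a vector is a \emph{uniform equilibrium payoff} if, for
every $\eps>0$, some profile is an $\eps$-equilibrium with payoff within~$\eps$
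of this vector in every sufficiently long $n$-round game. These vectors form a
compact set. It is non-empty, since the players can repeat a one-round
equilibrium.

\section{Preliminary results}

\subsection{Tests on permutations}
A \emph{test} is a triple $(\Sigma,W,\Acc)$, where $\Sigma$ is a finite set of
generators, $W$ is a finite set of words over $\Sigma\cup\Sigma^{-1}$, and
$\Acc$ is a family of subsets of~$W$. A \emph{finite action} assigns to each
generator a permutation of a non-empty finite set~$\calX$. We write $x\cdot w$
for the image of a point~$x$ under a word~$w$, read from left to right. The
point~$x$ is \emph{accepted} if $\{w\in W\mid x\cdot w=x\}\in\Acc$, and
\emph{rejected} otherwise.

\begin{theorem}[{\cite[Theorems 7.3 and 7.4]{BCLV24},
\cite[Theorem 2.31]{BCV25}}]\label{thm:tests}
There is an algorithm that maps a Turing machine~$\calM$ to a test and a
rational number $\lambda>0$ with the following properties. If $\calM$ halts,
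then in some finite action all points are accepted. Otherwise, in every finite
action at least a fraction~$\lambda$ of the points are rejected.
\end{theorem}

In~\cite{BCLV24} a test is a distribution over finitely many challenges, each of
which inspects finitely many words in the stabiliser of a point. Our form is
obtained by asking a point to pass all the challenges in the support. We may
assume that $W$ does not contain the empty word, which fixes every point. We may
also assume that $\Acc\neq\varnothing$: otherwise we use the test with
$W=\{aa^{-1}\}$ and $\Acc=\{\varnothing\}$, which rejects every point as well.

\subsection{A dictatorship lemma}
Let $J=(J_v)_{v\in V}$ be a non-empty finite family of independent variables,
and let $Z$ be jointly distributed with~$J$. All variables take finitely many
values. For $U\subseteq V$, redraw the coordinates of~$J$ that lie in~$U$, and
then draw $Z^U$ afresh from the conditional law of~$Z$ given the new vector. Put
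$\varphi(U)=\Prob(Z\neq Z^U)$. The next lemma says that a variable with small
collision probability changes at least about half of the time, and that it comes
close to this bound only if it depends on a single coordinate.

\begin{lemma}\label{lem:dictator}
There are $v\in V$ and $\eta\in[0,1]$ such that
$|\varphi(U)-\ind{v\in U}|\le\eta$ for all $U\subseteq V$, and
\[
  2^{-|V|}\sum_{U\subseteq V}\varphi(U)\ \ge\ \frac12+\frac{\eta}{40}-\coll(Z).
\]
\end{lemma}

\begin{proof}
Let $f(J)$ be the conditional law of~$Z$ given~$J$, viewed as a Euclidean
vector. Let $f=\sum_{S\subseteq V}f_S$ be its orthogonal (Efron--Stein)
decomposition~\cite[Section~8.3]{OD14}, and put $e_S=\E\|f_S\|^2$. Then
$\sum_Se_S\le1$, $e_\varnothing=\coll(Z)$, and
\begin{equation}\label{eq:ES}
  1-\varphi(U)=\E\bigl\|\E[f\mid J_{V\setminus U}]\bigr\|^2
  =\sum_{S\cap U=\varnothing}e_S .
\end{equation}
Choose $v$ maximising $e_{\{v\}}$ and put $\eta=1-e_{\{v\}}$. The first claim
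follows from~\eqref{eq:ES}. Write $e(U)=\sum_{v'\in U}e_{\{v'\}}$ and
$\zeta=1-e(V)\ge e_\varnothing$. The average of~\eqref{eq:ES} over~$U$ is
$\sum_S2^{-|S|}e_S\le e_\varnothing+\frac12-\frac\zeta4$. It remains to prove
that $\eta\le10\zeta$.

Fix~$U$. The probability vectors $g=\E[f\mid J_U]$ and
$g'=\E[f\mid J_{V\setminus U}]$ are independent. They satisfy
$\E\langle g,g'\rangle=e_\varnothing$, as well as
$\E\|g\|^2\ge e_\varnothing+e(U)$ and
$\E\|g'\|^2\ge e_\varnothing+e(V\setminus U)$. Let $\mathbf 1_Z$ be the basis
vector indexed by~$Z$. Since $\E\,g(Z)=\E\|g\|^2$, and likewise for~$g'$,
\[
  \E\|\mathbf 1_Z-g-g'\|^2=1-\E\|g\|^2-\E\|g'\|^2+2e_\varnothing\le\zeta .
\]
Both $g$ and $g'$ are non-negative and have norm at most~$1$, so
\[
  \|g\|^2\|g'\|^2\le g(Z)^2g'(Z)^2+\sum_{z\neq Z}\bigl(g(z)^2+g'(z)^2\bigr)
  \le\langle g,g'\rangle+\|\mathbf 1_Z-g-g'\|^2 .
\]
Taking expectations gives $e(U)\,e(V\setminus U)\le2\zeta$. Averaging over~$U$
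gives $(1-\zeta)^2-\sum_{v'}e_{\{v'\}}^2\le8\zeta$. Therefore
$e_{\{v\}}\ge\sum_{v'}e_{\{v'\}}^2\ge1-10\zeta$.
\end{proof}

\section{Encoding a test as a wiring scheme}\label{sec:wiring}

This section contains the combinatorial part of the reduction and involves no
game. We fix a test $(\Sigma,W,\Acc)$ and a rational number $\lambda>0$.

\subsection{Construction of the wiring scheme}
The scheme is used in a sequence of rounds. Informally, in each round the
\emph{sources} create new vertices and the \emph{slots} point to existing ones.
The \emph{positive edges} draw a graph on these vertices, and the \emph{negative
edges} inspect a neighbourhood in this graph.

\para{Positions.}
Let $P$ be the set of prefixes of the words in $W\cup\Sigma$, including the
empty word~$\id$. Let $\chi=2|W|+1$. The \emph{layers} are $0,\dots,\chi$, and
the non-zero layers are also called \emph{colours}. Each layer~$\kappa$ has one
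\emph{source}, and two \emph{slots} $\slot\kappa w^+$ and $\slot\kappa w^-$ for
each $w\in P$. Sources and slots are the \emph{positions}. There are
$k=2(\chi+1)|P|$ slots.

\para{Types and edges.}
A \emph{type} consists of a set $S\in\Acc$, a colour~$\kappa^+$, and colours
$(\kappa_w)_{w\in P}$ such that $\kappa_w\neq\kappa_\id$ for all
$w\in W\setminus S$. A type determines a list of \emph{edges}. An edge is an
ordered pair of slots with a label in $\Sigma\cup\{\id,*\}$. There is one
\emph{positive} edge for each label:
\[
  \bigl(\slot0\id^+,\slot1a^+\bigr)\text{ with label }a\in\Sigma\cup\{\id\},
  \qquad
  \bigl(\slot0\id^+,\slot{\kappa^+}\id^+\bigr)\text{ with label }* .
\]
The \emph{negative} edges are the following:
\begin{enumerate}[label=(N\arabic*)]
\item\label{N1} $(\slot0w^-,\slot1w^-)$ with label $\id$, for each $w\in P$;
\item\label{N2} for $a\in\Sigma$, with label~$a$: the edge
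  $(\slot0w^-,\slot1{wa}^-)$ whenever $wa\in P$, and the edge
  $(\slot0{wa^{-1}}^-,\slot1w^-)$ whenever $wa^{-1}\in P$;
\item\label{N3} $(\slot0w^-,\slot{\kappa_w}w^-)$ with label $*$, for each
  $w\in P$;
\item\label{N4} for each $w\in W$, with label $\id$: the edge
  $(\slot0\id^-,\slot1w^-)$ if $w\in S$, and a second copy of
  $(\slot0w^-,\slot1w^-)$ otherwise.
\end{enumerate}
Every edge goes from layer~$0$ to a non-zero layer. The number $N_a$ of negative
edges with label~$a$ does not depend on the type. Let $N=\sum_aN_a$.

\para{Lines.}
Identify the labels with $0,1,\dots,|\Sigma|+1$ and the slots with
$0,\dots,k-1$. Put
\[
  \Lambda=kN+1,\qquad u_i=\Lambda^k+\Lambda^i,\qquad
  \Omega=2\sum_aN_a\Lambda^a,
\]
\[
  C=1+10(k+1)\Lambda^k,\qquad M=40(\Omega C+1).
\]
A \emph{line} is an ordered pair of positions. Each type has two lists of lines.
\begin{itemize}
\item Its \emph{deposit lines} are $N_a\Lambda^a$ copies of the positive edge
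  with label~$a$, for each~$a$, and $M\sum_{i\text{ in layer }\kappa}u_i$ copies
  of the source of layer~$\kappa$ paired with itself, for each~$\kappa$.
\item Its \emph{withdrawal lines} are $\Lambda^a$ copies of each negative edge
  with label~$a$, and $Mu_i$ copies of the pair $(i,i)$, for each slot~$i$.
\end{itemize}
The two lists have the same length~$D$, which does not depend on the type. In
total, $\Omega$ lines come from edges, half of them in each list.

\para{Symbols.}
For an integer $m\ge1$ to be chosen, the set of \emph{symbols} is
$\Sym=(\{0,1\}^m)^{P\times\{+,-\}}$. An \emph{assignment}~$c$ gives a symbol to
each position, and hence a pair of symbols to each line. Its \emph{output}
$\out(c)\in\{0,1\}^{km}$ lists, for each slot $\slot\kappa w^\pm$, the component
$(w,\pm)$ of the symbol in that slot. The sources of an assignment also carry
$km$ bits in total.

\begin{definition}
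Let $\tau=(\tau_1,\dots,\tau_n)$ be a sequence of types. For sequences $c,c'$ of
$n$ assignments, let $d_+(c,c')$ count, over all rounds~$t$, the deposit lines
of~$\tau_t$ to which $c_t$ and $c'_t$ give different pairs. Define $d_-(c,c')$
in the same way with withdrawal lines. For a law~$\mu$ on sequences of $n$
assignments, the \emph{defect} of $(\tau,\mu)$ is
\[
  \Bigl(kmn-H_\mu\bigl(\out(c_1),\dots,\out(c_n)\bigr)\Bigr)
  +\max\ \E\bigl[d_-(c,c')-d_+(c,c')\bigr],
\]
where the maximum ranges over the self-couplings $(c,c')$ of~$\mu$.
\end{definition}

Both terms are non-negative, the second one because we may take $c'=c$.

\subsection{From a finite action to a schedule}

\begin{lemma}\label{lem:schedule}
Assume that all points are accepted in some finite action. Then there are an
integer~$n_0$, a fixed sequence of types $(\tau_t)_{t\ge1}$, a random sequence
of assignments $(c_t)_{t\ge1}$, and a fixed injective partial map that
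\emph{matches} withdrawal lines with deposit lines of strictly earlier rounds,
such that:
\begin{enumerate}[label=(\alph*)]
\item matched lines always carry the same pair of symbols;
\item every withdrawal line of a round $t>n_0$ is matched;
\item the outputs $\out(c_t)$ are independent and uniform.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\calX$ be the set on which the action is defined. Join $x$ to $x\cdot w$
whenever $w\in W$ and $x\cdot w\neq x$. This graph has degree at most $2|W|$, so
it has a proper colouring $\col\colon\calX\to[\chi]$. With $x$ we associate the
type given by $S=\{w\in W\mid x\cdot w=x\}$, $\kappa^+=\col(x)$ and
$\kappa_w=\col(x\cdot w)$.

Divide time into blocks $1,2,\dots$, each with one round for every $x\in\calX$.
Draw independent uniform symbols $J^g_{x,\kappa}$ for all $g\ge-1$, $x\in\calX$
and layers~$\kappa$; we call $g$ the generation. In round~$x$ of block~$g$, use
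the type associated with~$x$, and assign
\[
  J^g_{x,\kappa}\text{ to the source of layer }\kappa,\qquad
  J^{g-1}_{x\cdot w,\kappa}\text{ to }\slot\kappa w^+,\qquad
  J^{g-2}_{x\cdot w,\kappa}\text{ to }\slot\kappa w^- .
\]
Each map $x\mapsto x\cdot w$ is a bijection. Hence each component of each symbol
is output at most once, which proves~(c).

Fix $g\ge1$. The symbol $J^g_{x,\kappa}$ occurs once as a source, in block~$g$,
and once in each slot of layer~$\kappa$, in later blocks. So the corresponding
lines can be matched. Next consider a label $a\neq*$. As $x$ ranges over~$\calX$
in block $g+1$, the positive edge with label~$a$ carries each pair
$(J^g_{y,0},J^g_{y\cdot a,1})$, $y\in\calX$, exactly once. In block $g+2$ the
same is true of each of the $N_a$ negative edges with label~$a$. This includes
the edges~\ref{N4}, since $w\in S$ means that $x\cdot w=x$. For the label~$*$
the same holds with the pairs $(J^g_{y,0},J^g_{y,\col(y)})$. The multiplicities
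agree, so these lines can be matched too. Generations $-1$ and $0$ occur only in
the first two blocks, and we take $n_0=2|\calX|$.
\end{proof}

\subsection{From a small defect to a finite action}

\begin{proposition}\label{prop:rigid}
From the test and~$\lambda$ one can compute an integer~$m$ and a rational number
$\delta\in(0,1]$ with the following property. For every $n\ge1$, if some pair
$(\tau,\mu)$ of length~$n$ has defect at most $\delta n$, then there is an
action on $n$ points in which fewer than $\lambda n$ points are rejected.
\end{proposition}

\begin{proof}
Let $\rho\in(0,1)$ be a rational number, to be chosen at the end. Take $m$ with
$2^{-m}\le\rho$, and put $\delta=\rho^4/m^2$. In this proof $O(\cdot)$ hides
constants that can be computed from the test and do not depend on $\rho$, $m$
or~$n$.

Let $c$ have law~$\mu$. A \emph{vertex} is an element $v=(t,\kappa)$ of
$V=[n]\times\{0,\dots,\chi\}$. It lies in layer~$\kappa$, and $J_v$ denotes the
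symbol that $c_t$ gives to the source of that layer. A \emph{cell} is a pair
$\alpha=(t,i)$ of a round and a slot. We write $c_\alpha$ for its symbol and put
$u_\alpha=u_i$. A cell belongs to at most $\Omega$ lines that come from edges.

\para{Step 1: the sources may be assumed uniform.}
Let $c'$ be a copy of~$c$ that has the same sources~$J$ and is independent
of~$c$ given~$J$. If they differ in $r$ cells, then $d_-\ge Mr$ and
$d_+\le\Omega r$. As $M\ge\Omega+1$, we get $\E r\le\delta n$. Write $\out$ for
the sequence of outputs of~$c$. Fano's inequality, applied to each cell, and the
concavity of the square root give
\[
  H(\out\mid J)=H(\out\mid J,c')\le(m+2)\sqrt{k\delta}\,n=O(\rho^2n).
\]
Thus $H(J)\ge H(\out)-H(\out\mid J)\ge kmn-O(\rho^2n)$, and $J$ has deficit
$O(\rho^2n)$. By Marton's inequality we can make $J$ uniform by changing
$O(\rho n)$ sources in expectation, without touching the slots. A self-coupling
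of the new law yields a self-coupling of~$\mu$, by restoring the original
sources in each component. We may therefore assume that $J$ is uniform and that
\begin{equation}\label{eq:dom}
  \E[d_--d_+]\le O(\rho n)\qquad\text{for every self-coupling.}
\end{equation}
The outputs have not changed. The deficits of their $kn$ components sum to at
most $\delta n$. A collision probability is at most the largest probability of a
single value, so Pinsker's inequality gives
\begin{equation}\label{eq:coll}
  \sum_\alpha\coll(c_\alpha)\le kn\,2^{-m}+\sqrt{k\delta}\,n=O(\rho n).
\end{equation}

For $U\subseteq V$, let $c^U$ be obtained by redrawing the sources in~$U$ and
then drawing all the slots afresh from their joint conditional law given the new
sources. Then $(c,c^U)$ is a self-coupling. Put
$\varphi_\alpha(U)=\Prob(c_\alpha\neq c^U_\alpha)$. Lemma~\ref{lem:dictator}
gives each cell a vertex $\pi(\alpha)$ and an error~$\eta_\alpha$. Let
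$\eta=\sum_\alpha\eta_\alpha$.

\para{Step 2: each slot is close to a bijection.}
For a vertex~$v$ in layer~$\kappa$, let $n_i(v)$ be the number of rounds~$t$
with $\pi(t,i)=v$. Put
\[
  \deg(v)=\sum_in_i(v),\qquad
  \ex(v)=\sum_in_i(v)\,u_i-\sum_{i\text{ in layer }\kappa}u_i .
\]
The integers $\ex(v)$ sum to zero. Since $u_i\ge\Lambda^k$ and
$\sum_iu_i<(k+1)\Lambda^k$, we have $\deg(v)\le k+|\ex(v)|$. So if
$\ex(v)\neq0$, then $\deg(v)\le(k+1)|\ex(v)|$. If $\ex(v)=0$, then every
$n_i(v)$ is less than~$\Lambda$. Comparing digits in base~$\Lambda$ then shows
that $n_i(v)=1$ for the slots of layer~$\kappa$, and $n_i(v)=0$ for the others.

Take $U=\{v\mid\ex(v)>0\}$ and $e=\sum_{v\in U}\ex(v)$, and consider
$(c,c^U)$. The lines that come from slots and sources contribute at least
$Me-2\Lambda^kM\eta$ to $\E[d_--d_+]$. The lines that come from edges contribute
at least $-\Omega\sum_\alpha\varphi_\alpha(U)\ge-\Omega((k+1)e+\eta)$. Since
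$\Omega(k+1)\le M/2$, inequality~\eqref{eq:dom} gives
$e\le5\Lambda^k\eta+O(\rho n)$.

At most $2(k+1)e$ cells are sent to a vertex with $\ex(v)\neq0$. By changing
$\pi$ on these cells only, we obtain a map $\tilde\pi$ such that, for every
slot~$i$, the map $t\mapsto\tilde\pi(t,i)$ is a bijection from $[n]$ onto the
vertices in the layer of~$i$. Put $\tilde\eta_\alpha=1$ on these cells and
$\tilde\eta_\alpha=\eta_\alpha$ elsewhere. Then, for all $\alpha$ and~$U$,
\begin{equation}\label{eq:approx}
  \bigl|\varphi_\alpha(U)-\ind{\tilde\pi(\alpha)\in U}\bigr|
  \le\tilde\eta_\alpha,
  \qquad
  \tilde\eta:=\sum_\alpha\tilde\eta_\alpha\le C\eta+O(\rho n).
\end{equation}

\para{Step 3: the errors are small.}
The map $\tilde\pi$ sends each edge of each round to a pair $(v,v')$ of
vertices, where $v$ lies in layer~$0$ and $v'$ does not. Among the lines that
come from edges sent to $(v,v')$, let $\omega(v,v')$ be the number of deposit
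lines minus the number of withdrawal lines. These integers sum to zero. Put
\[
  \Phi(U)=\sum_{(v,v')}\omega(v,v')\,\ind{v\in U\text{ or }v'\in U}.
\]
Consider an edge with cells $\alpha,\alpha'$ that is sent to $(v,v')$. The
probability that $c$ and $c^U$ differ on it is within
$\tilde\eta_\alpha+\tilde\eta_{\alpha'}$ of $\ind{v\in U\text{ or }v'\in U}$.
Since the slots are now bijections, the sources in~$U$ account for exactly
$\sum_\alpha Mu_\alpha\ind{\tilde\pi(\alpha)\in U}$ deposit lines. So
\eqref{eq:dom} gives, for every~$U$,
\begin{equation}\label{eq:main}
  \sum_\alpha Mu_\alpha
  \bigl(\varphi_\alpha(U)-\ind{\tilde\pi(\alpha)\in U}\bigr)
  \le\Phi(U)+\Omega\tilde\eta+O(\rho n).
\end{equation}
Average over all~$U$. The average of~$\Phi$ is $\frac34\sum\omega=0$. By
Lemma~\ref{lem:dictator} and~\eqref{eq:coll}, the average of the left-hand side
is at least $M\eta/40-O(\rho n)$. Hence
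$(M/40-\Omega C)\,\eta\le O(\rho n)$. By the choice of~$M$, this says that
$\eta=O(\rho n)$, and so $\tilde\eta=O(\rho n)$. Going back to~\eqref{eq:main}
and using~\eqref{eq:approx}, we get
\begin{equation}\label{eq:phi}
  \Phi(U)\ge-O(\rho n)\qquad\text{for every }U\subseteq V.
\end{equation}

\para{Step 4: positive and negative edges nearly cancel.}
Encode~$U$ by signs $s_v\in\{\pm1\}$. Since $\sum\omega=0$,
\[
  \Phi(U)+\Phi(V\setminus U)=-\frac12\sum_{(v,v')}\omega(v,v')\,s_vs_{v'} .
\]
By~\eqref{eq:phi}, we have $\sum\omega(v,v')s_vs_{v'}\le O(\rho n)$ for every
choice of signs. Let $\mathcal B$ be the graph formed by the pairs with
$\omega\neq0$, and take a maximal matching in it. Choose the signs uniformly at
random, subject to $s_vs_{v'}$ being the sign of $\omega(v,v')$ on each pair of
the matching. Each pair of the matching contributes at least~$1$ to the sum, and
every other pair contributes~$0$ in expectation. So the matching has size
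$O(\rho n)$. A vertex is the image of at most $k$ cells, so $\mathcal B$ has
degree $O(1)$, and therefore it has $O(\rho n)$ pairs.

Call a round \emph{clean} if none of its edges is sent to a pair
of~$\mathcal B$. All but $O(\rho n)$ rounds are clean.

\para{Step 5: the action.}
Each vertex~$v$ of layer~$0$ is the origin of exactly one positive edge with
each label. For $a\in\Sigma\cup\{\id\}$, the positive edges with label~$a$ form
a bijection $F_a$ from layer~$0$ onto layer~$1$. Let $\col(v)$ be the layer
reached by the positive edge with label~$*$ that leaves~$v$. We define an action
on the $n$ vertices of layer~$0$ by $v\cdot a=F_\id^{-1}(F_a(v))$.

We can write $\omega(v,v')=\sum_a\Lambda^a(N_a\,y_a^+-y_a^-)$, where $y_a^+$ and
$y_a^-$ count the positive and the negative edges with label~$a$ that are sent
to $(v,v')$. Here $y_a^+\le1$, and $y^-_a\le kN$ because $v$ is used in at most
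$k$ rounds. Each coefficient thus has absolute value less than~$\Lambda$. If
$\omega(v,v')=0$, they all vanish. So every negative edge of a clean round is
sent to the same pair as a positive edge with the same label.

Consider a clean round~$t$, with type $(S,\kappa^+,(\kappa_w)_w)$, and write
$v_w=\tilde\pi(t,\slot0w^-)$. By~\ref{N1}, the slot $\slot1w^-$ is sent to
$F_\id(v_w)$. By~\ref{N2}, we then have $v_{wa}=v_w\cdot a$ and
$v_{wa^{-1}}\cdot a=v_w$. By induction, $v_w=v_\id\cdot w$ for all $w\in P$.
By~\ref{N4}, $v_w=v_\id$ for $w\in S$. By~\ref{N3}, $\col(v_w)=\kappa_w$, so
$v_w\neq v_\id$ for $w\in W\setminus S$. Hence $v_\id$ is accepted.

Different rounds give different vertices~$v_\id$, so $O(\rho n)$ points are
rejected. We choose $\rho$ so that this bound is less than $\lambda n$.
\end{proof}

\section{The transfer game}\label{sec:game}

We keep the test, the number~$\lambda$, and the values $m$ and $\delta$ of
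Proposition~\ref{prop:rigid}. We now build a repeated game in which every deposit
line is an oblivious transfer from $A$ to~$B$, and every withdrawal line asks the
players to present the result of such a transfer.

\subsection{Construction of the transfer game}
The game has two integer parameters $\ell$ and~$L$, fixed below. Let
$q=|\Sym|^2$. An \emph{array} has $D$ rows and $q$ columns, the columns being
indexed by pairs of symbols, and its entries lie in $\{0,1\}^\ell$. An action
consists of a core, a table and a guess.

\para{Cores.}
The core of~$A$ consists of a type~$\tau$ and two arrays $X$ and~$Y$. The core
of~$B$ consists of an assignment~$c$, a \emph{pad}~$r$ and an
\emph{answer}~$\hat y$, with $r,\hat y\in(\{0,1\}^\ell)^D$. Let $X[\tau,c]$ be
the vector whose $d$-th entry is taken from row~$d$ of~$X$, in the column given
by the pair that $c$ puts on the $d$-th deposit line of~$\tau$. Define
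$Y[\tau,c]$ in the same way, using the withdrawal lines. Put
$z=X[\tau,c]\oplus r$. The round is \emph{correct} if $\hat y=Y[\tau,c]$.

\para{Tables.}
The \emph{secret} of~$A$ is $s^A=Y$, and the secret of~$B$ is $s^B=\out(c)$. The
table of player~$i$ is a function $T^i$ from the possible secrets of~$j$ to
$\{0,1\}^L$. Her \emph{broadcast} is $b^i=T^i(s^j)$. She \emph{spies} if her
table is not constant. The public signal is
\[
  p=(z,b^A,b^B).
\]
Answers and guesses have no influence on it.

\para{Guesses.}
Player~$i$ either abstains or names a value for her \emph{target}
$Q^i=(s^j,z,b^j)$. Put $h_A=km$ and $h_B=(q-1)\ell D$. Her \emph{score}~$g^i$ is
$0$ if she abstains, $2^{h_i+\ell D+L}-1$ if she is right, and $-1$ if she is
wrong.

\para{Payoffs.}
The \emph{fault} $f^A$ is $1$ if $A$ spies, and $0$ otherwise. The fault $f^B$
is $1$ if $B$ spies or the round is not correct, and $0$ otherwise. The stage
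payoffs are
\begin{equation}\label{eq:pay}
  \pay_i=g^i-2g^j-f^j,\qquad\text{so that}\qquad
  \pay_A+\pay_B=-(g^A+g^B+f^A+f^B).
\end{equation}
Thus a player gains by guessing well and pays nothing for spying, while both of
these lower the welfare.

\para{Parameters.}
Let $K_0$ be an integer such that there are at most $2^{K_0}$ pairs of a type
and an assignment, and put $\ell=\lceil2(K_0+5)/\delta\rceil$. Let $K$ be an
integer such that each player has at most $2^K$ cores, and hence at most $2^K$
secrets. It does not depend on~$L$. Choose $L$ so large that
\begin{equation}\label{eq:L}
  \xi:=\frac{4K+9}{L}+2^{K-L/2}\qquad\text{satisfies}\qquad
  K\xi+2\sqrt\xi\le\delta/4 .
\end{equation}
Finally, choose a rational number $\gamma>0$ such that
\begin{equation}\label{eq:gamma}
  (L+2)\gamma\le\delta/4,\qquad L2^K\gamma\le1,\qquad
  (\ell D+2)\sqrt\gamma\le1 .
\end{equation}
The game and the number~$\gamma$ can be computed from the test and~$\lambda$.

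\subsection{From a schedule to an equilibrium}
Assume that all points are accepted in some finite action, and take the schedule
of Lemma~\ref{lem:schedule}. In the \emph{honest profile}, both players always
abstain and play constant tables with fresh uniform values. Their cores in
round~$t$ are as follows.
\begin{itemize}
\item Player~$A$ plays $\tau_t$ and a fresh uniform array~$X_t$. For a matched
  withdrawal line, the row of $Y_t$ is a copy of the row that she used for the
  matching deposit line. The other rows of $Y_t$ are fresh and uniform.
\item Player~$B$ draws the sequence $(c_t)_t$ privately. She plays $c_t$ and a
  fresh uniform pad. On a matched withdrawal line, she answers the entry of
  $z\oplus r$ that she obtained on the matching deposit line. On the other lines
  her answers are fresh and uniform.
\end{itemize}

\begin{lemma}\label{lem:fair}
Suppose that $j$ is honest and that $i$ plays any pure strategy. In every round,
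the expected score of~$i$, conditionally on the past signals, is at most~$0$.
\end{lemma}

\begin{proof}
Let $i=A$. Conditionally on the sequence $(c_t)_t$, the pairs $(z_t,b^B_t)$ are
independent and uniform, because pads and broadcasts are fresh. By
Lemma~\ref{lem:schedule}(c), the targets $Q^A_t$ are therefore independent and
uniform on a set of size $2^{h_A+\ell D+L}$. The signals before round~$t$ are
functions of the earlier targets. So any guess has expected score~$0$.

Let $i=B$. The signals before round~$t$ are determined by the earlier broadcasts
of~$A$, the arrays $Y_1,\dots,Y_{t-1}$, and one adaptively chosen entry in each
row of $X_1,\dots,X_{t-1}$. The rows of~$Y_t$ are fresh, or are copies of
distinct earlier rows that have not been copied before. So at least $(q-1)D$
entries of~$Y_t$ have not been consulted, and they are conditionally uniform and
independent. The pair $(z_t,b^A_t)$ is uniform and independent of all this,
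since $X_t$ and $b^A_t$ are fresh. Any guess is thus right with probability at
most $2^{-(h_B+\ell D+L)}$.
\end{proof}

\begin{proposition}\label{prop:complete}
The honest profile is a Nash equilibrium for every evaluation. Its stage payoffs
are $(0,0)$ in every round $t>n_0$.
\end{proposition}

\begin{proof}
Under honest play the answers on matched lines are right, by
Lemma~\ref{lem:schedule}(a). This gives the second claim. For the first one, we
show that no deviation raises the expected payoff of any round. Against the
honest~$A$, the stage payoff of~$B$ is~$g^B$, whose expectation is at most~$0$.
Against the honest~$B$, the stage payoff of~$A$ is $g^A-f^B$, and $\E g^A\le0$.
A round with $e$ unmatched withdrawal lines is correct with probability at most
$2^{-\ell e}$, whatever $A$ does. Honest play attains all these bounds.
\end{proof}

\subsection{Undetectable spying}
We now fix an arbitrary profile~$\sigma$. A \emph{move} is an action without its
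guess. For sequences of moves $a^A,a^B$ and of signals~$p$, of the same finite
length,
\begin{equation}\label{eq:product}
  \Prob_\sigma(a^A,a^B,p)=\sigma_A(a^A\,\|\,p)\;\sigma_B(a^B\,\|\,p)\;
  \ind{\text{the moves produce the signals }p},
\end{equation}
where $\sigma_i(a^i\,\|\,p)$ is the probability that the pure strategy of~$i$
prescribes the moves $a^i$ along~$p$. In particular, the law of the next move
of~$i$, given her past moves and the past signals, does not depend on the
strategy of~$j$.

The \emph{opening} $o^i_t$ of player~$i$ in round~$t$ consists of her core, a
flag that says whether she spies, and her table if she does. The value of a
constant table is displayed in the signal. Hence $(o^i_{\le t},p_{\le t})$
determines her first $t$ moves. When $o^i_t$ contains no table, let $\nu_t$ be
the law of the value of her constant table given $(o^i_{\le t},p_{<t})$.

\begin{definition}
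The \emph{spying strategy} $\hat\sigma_i$ maintains a sequence of simulated
openings $o^i_t$ and a sequence of \emph{records}~$\hat s_t$. It plays round~$t$
as follows.
\begin{enumerate}
\item Draw $o^i_t$ from its law under~$\sigma_i$ given $(o^i_{<t},p_{<t})$, and
  play its core.
\item If $o^i_t$ contains a table, play that table. Otherwise play a table whose
  entries are drawn independently from~$\nu_t$.
\item Guess or abstain so as to maximise the expected score against~$\sigma_j$,
  conditionally on $E_t=(o^i_{\le t},p_{<t},\hat s_{<t})$.
\item After the round, if $o^i_t$ contains no table and $b^i_t$ has a unique
  preimage under the table that was played, let $\hat s_t$ be this preimage. It
  equals~$s^j_t$. Otherwise let $\hat s_t=\bot$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:undetectable}
The joint law of the pure strategy of~$j$, the openings $(o^i_t)_t$ and the
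signals is the same under $(\hat\sigma_i,\sigma_j)$ as under~$\sigma$.
\end{lemma}

\begin{proof}
Fix the pure strategy of~$j$ and argue by induction on~$t$. The opening has the
right conditional law by construction. If it contains a table, the signal is
produced as under~$\sigma$. Otherwise $z_t$ and $b^j_t$ are produced as
under~$\sigma$, since they do not depend on the table of~$i$. The broadcast
$b^i_t=T^i_t(s^j_t)$ has law~$\nu_t$ whatever $s^j_t$ is, as it does
under~$\sigma$.
\end{proof}

Let $G^i_t$ be the expected score of~$i$ in round~$t$ under
$(\hat\sigma_i,\sigma_j)$. It is non-negative, since she may abstain. Let
$F^i_t$ be the expectation of~$f^i$ in round~$t$ under~$\sigma$. Put
\[
  \Delta_t=G^A_t+G^B_t+F^A_t+F^B_t .
\]
By Lemma~\ref{lem:undetectable}, switching to $\hat\sigma_i$ does not change the
laws of $g^j$ and~$f^j$. By~\eqref{eq:pay}, the expected gain of this deviation
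in round~$t$ is therefore $G^i_t-\E_\sigma\,g^i_t$. It follows that, in
round~$t$,
\begin{equation}\label{eq:gains}
  (\text{gain of }\hat\sigma_A)+(\text{gain of }\hat\sigma_B)
  =\Delta_t+\E_\sigma[\pay_A+\pay_B].
\end{equation}

\subsection{From an equilibrium to a small defect}
In the next two lemmas we fix $n\ge1$ and assume that
\begin{equation}\label{eq:small}
  \sum_{t\le n}\Delta_t\le\gamma n .
\end{equation}
A variable without a time index denotes the sequence of its values in rounds
$1,\dots,n$. We first show that the secrets stay hidden even from a player who
has seen \emph{all} $n$ signals.

\begin{lemma}\label{lem:secrecy}
Under~$\sigma$, we have $H(s^j\mid o^i,p)\ge(h_i-\delta/2)\,n$ for both
players~$i$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:undetectable} we may work under $(\hat\sigma_i,\sigma_j)$. Let
$\pi_t$ be the largest conditional probability of a value of $Q^i_t$
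given~$E_t$. The choice of the guess gives
$2^{h_i+\ell D+L}\,\E\pi_t\le1+G^i_t$. Since
$H(Q^i_t\mid E_t)\ge-\log\E\pi_t$, we get
\begin{equation}\label{eq:target}
  H(Q^i_t\mid E_t)\ge h_i+\ell D+L-2G^i_t .
\end{equation}
In particular $H(b^j_t\mid p_{<t})\ge L-K-2G^i_t$. This inequality involves only
the law of the signals, which is the same under both deviations. Exchanging the
players, we obtain $\sum_tH(b^i_t\mid p_{<t})\ge(L-K-1)n$.

We next show that spying rarely fails. A table is described by at most $L2^K$
bits, so $H(o^i_t)\le K+1+L2^KF^i_t$. Hence $H(o^i)\le(K+2)n$
by~\eqref{eq:gamma}. As $\sum_tI(b^i_t;o^i\mid p_{<t})\le I(p;o^i)\le H(o^i)$,
we get
\[
  \sum_tH(b^i_t\mid o^i_{\le t},p_{<t})\ge(L-2K-3)\,n .
\]
Call the broadcast $b^i_t$ \emph{heavy} if its value has conditional probability
more than $2^{-L/2}$ given $(o^i_{\le t},p_{<t})$. There are at most $2^{L/2}$
such values, so the $t$-th entropy in this sum is at most
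$1+L-\frac L2\Prob(b^i_t\text{ is heavy})$. Thus the expected number of heavy
broadcasts is at most $(4K+8)n/L$. If $o^i_t$ contains no table and the
broadcast is not heavy, then another entry of the table has the same value with
probability at most $2^{K-L/2}$. Put $\xi_t=\Prob(\hat s_t=\bot)$. Since
$\gamma\le1/L$, we conclude that $\sum_t\xi_t\le\xi n$.

The opening $o^i_t$ is independent of $\hat s_{<t}$ given $(o^i_{<t},p_{<t})$.
Expanding $H(\hat s,o^i,p)$ and $H(o^i,p)$ by the chain rule and subtracting, we
get
\begin{equation}\label{eq:chain}
  H(\hat s\mid o^i,p)=\sum_t\Bigl(H(\hat s_t,p_t\mid E_t)
  -H(p_t\mid o^i_{\le t},p_{<t})\Bigr).
\end{equation}
Write $e_t=H(b^i_t\mid o^i_{\le t},p_{<t})$. The second entropy in the $t$-th
term is at most $e_t+\ell D+L$. Since $H(s^j_t\mid\hat s_t)\le K\xi_t$, the
first one is at least
\[
  H(s^j_t,p_t\mid E_t)-K\xi_t
  =H(Q^i_t\mid E_t)+H(b^i_t\mid E_t,Q^i_t)-K\xi_t .
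\]
When $o^i_t$ contains no table, $b^i_t$ has law $\nu_t$ given $(E_t,Q^i_t)$.
Hence $H(b^i_t\mid E_t,Q^i_t)\ge e_t-LF^i_t$. With~\eqref{eq:target}, the $t$-th
term of~\eqref{eq:chain} is at least $h_i-2G^i_t-LF^i_t-K\xi_t$.

Finally, $\hat s$ is determined by $s^j$ and the set of rounds in which
$\hat s_t=\bot$. This set has entropy at most $2\sqrt\xi\,n$. Therefore
\[
  H(s^j\mid o^i,p)\ge\bigl(h_i-(L+2)\gamma-K\xi-2\sqrt\xi\bigr)\,n ,
\]
and we conclude with~\eqref{eq:L} and~\eqref{eq:gamma}.
\end{proof}

\begin{lemma}\label{lem:defect}
Some pair $(\tau,\mu)$ of length~$n$ has defect at most $\delta n$.
\end{lemma}

\begin{proof}
We work under~$\sigma$. Let $\Theta=(o^A,p)$. It determines $\tau$, $X$ and~$Y$.
Let $\mu_\Theta$ be the conditional law of~$c$ given~$\Theta$. We show that the
defect of $(\tau,\mu_\Theta)$ has expectation at most $\delta n$. Its first term
has expectation at most $\delta n/2$, by Lemma~\ref{lem:secrecy} with $i=A$.

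Let $R=(c,r,T^B)$ be the moves of~$B$ without the answers. The indicator
in~\eqref{eq:product} does not involve the answers. So, given $(R,p)$, they are
independent of the moves of~$A$. By Fano's inequality and~\eqref{eq:gamma},
\begin{equation}\label{eq:known}
  H(Y[\tau,c]\mid\tau,R,p)=H(Y[\tau,c]\mid\tau,R,p,\hat y)
  \le(\ell D+2)\sqrt\gamma\,n\le n .
\end{equation}
A constant table is determined by the signal, so we also have
\begin{equation}\label{eq:tables}
  H(T^B\mid p)\le(1+L2^K\gamma)\,n\le2n .
\end{equation}

For each value of~$\Theta$, choose a self-coupling $(c,c')$ of $\mu_\Theta$ that
attains the maximum in the defect. Complete $c$ and $c'$ to sequences of moves
of~$B$, using the conditional laws given $(\Theta,c)$ and given $(\Theta,c')$.
We mark the second sequence with primes. Each of the two sequences has, jointly
with~$\Theta$, the law given by~$\sigma$. Hence \eqref{eq:known}
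and~\eqref{eq:tables} hold for both.

Let $\Gamma=(o^B,p,\tau,c')$. By Lemma~\ref{lem:secrecy} with $i=B$, and since
$H(\tau,c')\le K_0n$,
\[
  H(Y\mid\Gamma)\ge(h_B-1-K_0)\,n .
\]
We bound the same entropy from above in three steps. Note that $\Gamma$
determines~$R$.
\begin{itemize}
\item The pads $r=z\oplus X[\tau,c]$ and $r'=z\oplus X[\tau,c']$ agree on every
  deposit line on which $c$ and $c'$ agree. With~\eqref{eq:tables}, this gives
  $H(R'\mid\Gamma)\le\ell\,\E d_++2n$.
\item By~\eqref{eq:known}, $H(Y[\tau,c],Y[\tau,c']\mid\Gamma,R')\le2n$.
\item These two vectors contain $Dn+d_-$ of the $qDn$ entries of~$Y$, at
  positions determined by~$\Gamma$. The remaining entries contribute at most
  $h_Bn-\ell\,\E d_-$.
\end{itemize}
Comparing the two bounds gives $\ell\,\E[d_--d_+]\le(K_0+5)n$. By the choice
of~$\ell$, the second term of the defect also has expectation at most
$\delta n/2$.
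\end{proof}

\begin{proposition}\label{prop:sound}
Assume that in every finite action at least a fraction~$\lambda$ of the points
are rejected. Then $\sum_{t\le n}\Delta_t>\gamma n$ for every profile~$\sigma$
and every $n\ge1$.
\end{proposition}

\begin{proof}
Otherwise \eqref{eq:small} holds for some $\sigma$ and~$n$.
Lemma~\ref{lem:defect} and Proposition~\ref{prop:rigid} then give an action that
contradicts the assumption.
\end{proof}

\section{Repeated games with public signals}\label{sec:repeated}

\begin{theorem}\label{thm:repeated}
There is an algorithm that maps a Turing machine~$\calM$ to a two-player
repeated game with deterministic public signals and integer stage payoffs such
that, in mixed strategies:
\begin{enumerate}[label=(\roman*)]
\item if $\calM$ halts, some profile is a Nash equilibrium for every evaluation
  and has stage payoffs $(0,0)$ from some fixed round on;
\item if $\calM$ does not halt, then for every evaluation, every
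  $1$-equilibrium has welfare at most~$-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:tests}, build the transfer game, and multiply its payoffs
by $\lceil3/\gamma\rceil$. Claim~(i) is Proposition~\ref{prop:complete}.

For~(ii), an evaluation~$\theta$ is a convex combination of $n$-round
evaluations, and the spying strategies do not depend on~$n$. So
Proposition~\ref{prop:sound} gives $\sum_t\theta_t\Delta_t\ge\gamma$ for every
profile. By~\eqref{eq:gains}, in the rescaled game the gains of the two spying
strategies sum to at least $3$ plus the welfare. In a $1$-equilibrium they sum
to at most~$2$.
\end{proof}

\begin{corollary}\label{cor:repeated}
For none of the following quantities is there an algorithm that computes it to
within~$1/3$, given a two-player repeated game with deterministic public signals
and integer stage payoffs:
\begin{itemize}
\item the largest welfare of a uniform equilibrium payoff;
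\item the lower limit, or the upper limit, as $\beta\to1$, of the largest
  welfare of a Nash equilibrium of the $\beta$-discounted game;
\item the same limits for the $n$-round game, as $n\to\infty$.
\end{itemize}
In particular, no algorithm approximates the set of uniform equilibrium payoffs
to a given precision in Hausdorff distance.
\end{corollary}

\begin{proof}
In the game of Theorem~\ref{thm:repeated}, each quantity is at least~$0$ if
$\calM$ halts, and at most~$-1$ otherwise. An approximation of the set would
give an approximation of the first quantity.
\end{proof}

For example, no algorithm turns a game into a system of linear inequalities, or
a first-order formula over the ordered field of reals, that defines its uniform
equilibrium payoffs.

\section{Payoffs that depend only on the states}\label{sec:states}

The payoffs of the transfer game depend on hidden actions. We remove this
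dependence by letting a player end the game and cash in a single guess.

\begin{theorem}\label{thm:states}
There is an algorithm that maps a Turing machine~$\calM$ to a two-player limsup
game such that, in mixed strategies:
\begin{enumerate}[label=(\roman*)]
\item if $\calM$ halts, there is a Nash equilibrium with payoff $(0,0)$;
\item if $\calM$ does not halt, every $1$-equilibrium has welfare less
  than~$-1$.
\end{enumerate}
Along every play of this game the weights are eventually constant, so the same
holds for liminf and mean-payoff objectives.
\end{theorem}

Thus no algorithm separates the games that have a Nash equilibrium with payoff
$(0,0)$ from those that have no $\frac12$-equilibrium paying each player at
least~$-\frac12$. The rest of this section proves the theorem.

\subsection{Construction of the arena}
Take the transfer game for~$\calM$, before rescaling, and add a \emph{stop bit}
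to each action. The arena has a \emph{set-up phase}, a \emph{main phase}, and
finitely many sinks. Apart from the sinks, a state records the phase and the
last signal. The game starts in the set-up phase.
\begin{itemize}
\item Set-up states have weights $(-1,-1)$. In this phase, stop bits, guesses
  and answers are ignored. The main phase starts after the first round in which
  $b^A\neq0^L$.
\item Main states have weights $(0,0)$. If a round of this phase is not correct,
  or if both players stop, the game goes to a sink with weights $(-1,-1)$.
  Otherwise, if player~$i$ alone stops, it goes to a sink in which her weight is
  $g^i+\ind{j\text{ spies}}$ and the two weights sum to~$-1$. Otherwise the main
  phase continues.
\end{itemize}
A play that stays in the main phase forever has welfare~$0$. Every other play
has welfare at most~$-1$.

Outside the sinks, the sequence of states is a function of the sequence of
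signals.Two pure strategies therefore define an infinite \emph{virtual play} of the
transfer game, in which the transitions to sinks are ignored. The real play
follows the virtual one until it reaches a sink.

\subsection{The machine halts}
The players follow the honest profile and never stop. The only change is that
$A$ broadcasts $0^L$ in the rounds before~$n_0$, and a fixed non-zero string in
round~$n_0$. The play then stays in the main phase forever, and the payoff is
$(0,0)$.

Suppose that $i$ deviates to a pure strategy. In the virtual play, let $t^*$ be
the first round of the main phase in which she stops, if there is one. Her
opponent never spies or stops, and scores are at least~$-1$. So her payoff is at
most $g^i_{t^*}$ if $t^*$ exists, and at most~$0$ otherwise. This also covers
the plays that end earlier with an incorrect round.

The event $\{t^*=t\}$ is determined by the signals before round~$t$. The proof
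of Lemma~\ref{lem:fair} still applies to every round of the main phase: the
strategy of~$B$ is unchanged, and the broadcasts of~$A$ are fresh after
round~$n_0$. Summing over~$t$, we see that the deviation has expected payoff at
most~$0$. This proves~(i).

\subsection{The machine does not halt}
Let $K_1\ge1$ be an integer that bounds the absolute values of all weights and
all the numbers $|g^i|+1$. Put $\eps=\gamma/(18K_1)$. We show that a
profile~$\sigma$ with welfare at least $-\eps$ is not an $\eps$-equilibrium.
Multiplying the weights by $\lceil1/\eps\rceil$ then gives~(ii).

Under~$\sigma$, the play stays in the main phase forever with probability at
least $1-\eps$. Choose $t_0$ such that, with probability at least $1-2\eps$, it
does so and the set-up phase lasts at most $t_0$ rounds. Take $n\ge t_0/\eps$,
and let $t^*$ be an independent uniform element of~$[n]$.

View $\sigma$ as a profile of the transfer game. Let player~$i$ deviate by
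playing $\hat\sigma_i$ and stopping in round~$t^*$ only. Consider the following
event of the virtual play: round~$t^*$ belongs to the main phase, and in each
main round up to and including~$t^*$, the answer is correct and $j$ does not
stop. Under~$\sigma$ it has probability at least $1-3\eps$. By
Lemma~\ref{lem:undetectable}, it has the same probability under the deviation.
On this event, $i$ receives $g^i_{t^*}+\ind{j\text{ spies in round }t^*}$. Her
payoff is therefore at least
\[
  \frac1n\sum_{t\le n}
  \Bigl(G^i_t+\Prob_\sigma(j\text{ spies in round }t)\Bigr)-6K_1\eps .
\]
Under~$\sigma$, round~$t^*$ of the virtual play is incorrect with probability at
most $3\eps$. By Proposition~\ref{prop:sound}, the payoffs that the two players
obtain from their respective deviations sum to at least
\[
  \frac1n\sum_{t\le n}\Delta_t-3\eps-12K_1\eps\ >\ \gamma-15K_1\eps\ >\ 2\eps .
\]
The welfare of~$\sigma$ is at most~$0$. So one of the two players gains more
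than~$\eps$. \qed

\section{Conclusion}

\subsection*{Summary of the results}
With pure strategies, hidden actions can be handled by a finite abstraction, the
suspect game of~\cite{BBMU15}. We have shown that no effective abstraction
preserves the payoffs of mixed equilibria, even approximately and even for two
players, where there is no doubt about who deviated. The obstacle is already
present in repeated games with a deterministic public signal. The private memory
of the players is enough to carry an arbitrarily large finite structure, and the
incentive to spy is enough to test it.

\subsection*{Discussion of the hypotheses}
The honest strategies remember their own pads and arrays. Our theorems say
nothing about the smaller class of randomised strategies that depend only on the
visited states.

In Theorem~\ref{thm:repeated} the stage payoffs are not observed. This is
essential, in view of~\cite{Leh92b}. The game is also not generic, since actions
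that differ only in their guess produce the same signals. Folk theorems that
assume that deviations can be identified statistically~\cite{FLM94} do not apply
to it.

Several questions remain. Once the payoffs are rescaled to $[0,1]$, our gap
depends on the machine, and we do not know whether a fixed gap is possible. We
rule out an algorithm that works for all games, but we do not exhibit a single
game whose set of equilibrium payoffs is uncomputable. Finally,
Theorem~\ref{thm:states} uses more than two payoff levels, and we leave open the
case of two players with a single B\"uchi objective each.

\begin{thebibliography}{JNVWY20}

\bibitem[Bea95]{Bea95}
D.~Beaver. Precomputing oblivious transfer. In \emph{CRYPTO'95}, LNCS~963,
97--109, 1995.

\bibitem[BBMU15]{BBMU15}
P.~Bouyer, R.~Brenguier, N.~Markey and M.~Ummels. Pure Nash equilibria in
concurrent deterministic games. \emph{Logical Methods in Computer Science},
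11(2:9), 2015.

\bibitem[BMS14]{BMS14}
P.~Bouyer, N.~Markey and D.~Stan. Mixed Nash equilibria in concurrent
terminal-reward games. In \emph{FSTTCS'14}, LIPIcs~29, 351--363, 2014.

\bibitem[BCLV24]{BCLV24}
L.~Bowen, M.~Chapman, A.~Lubotzky and T.~Vidick. The Aldous--Lyons
conjecture~I: subgroup tests. arXiv:2408.00110.

\bibitem[BCV25]{BCV25}
L.~Bowen, M.~Chapman and T.~Vidick. The Aldous--Lyons conjecture~II:
undecidability. arXiv:2501.00173.

\bibitem[BHT26]{BHT26}
L.~Brice, T.~A.~Henzinger and K.~S.~Thejaswini. Algorithms for equilibria in
concurrent stopping games. arXiv:2607.24219.

\bibitem[CT06]{CT06}
T.~M.~Cover and J.~A.~Thomas. \emph{Elements of Information Theory}. Second
edition, Wiley, 2006.

\bibitem[FKN02]{FKN02}
E.~Friedgut, G.~Kalai and A.~Naor. Boolean functions whose Fourier transform is
concentrated on the first two levels. \emph{Advances in Applied Mathematics},
29:427--437, 2002.

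\bibitem[FL94]{FL94}
D.~Fudenberg and D.~K.~Levine. Efficiency and observability with long-run and
short-run players. \emph{Journal of Economic Theory}, 62:103--135, 1994.

\bibitem[FLM94]{FLM94}
D.~Fudenberg, D.~K.~Levine and E.~Maskin. The folk theorem with imperfect public
information. \emph{Econometrica}, 62:997--1039, 1994.

\bibitem[FLT07]{FLT07}
D.~Fudenberg, D.~K.~Levine and S.~Takahashi. Perfect public equilibrium when
players are patient. \emph{Games and Economic Behavior}, 61:27--49, 2007.

\bibitem[GT07]{GT07}
O.~Gossner and T.~Tomala. Secret correlation in repeated games with imperfect
monitoring. \emph{Mathematics of Operations Research}, 32:413--424, 2007.

\bibitem[HLA02]{HLA02}
N.~J.~Hopper, J.~Langford and L.~von Ahn. Provably secure steganography. In
\emph{CRYPTO'02}, LNCS~2442, 77--92, 2002.

\bibitem[JNVWY20]{JNVWY20}
Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright and H.~Yuen.
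$\mathsf{MIP}^*=\mathsf{RE}$. arXiv:2001.04383.

\bibitem[KO06]{KO06}
M.~Kandori and I.~Obara. Efficiency in repeated games revisited: the role of
private strategies. \emph{Econometrica}, 74:499--519, 2006.

\bibitem[Leh91]{Leh91}
E.~Lehrer. Internal correlation in repeated games. \emph{International Journal
of Game Theory}, 19:431--456, 1991.

\bibitem[Leh92a]{Leh92a}
E.~Lehrer. Correlated equilibria in two-player repeated games with nonobservable
actions. \emph{Mathematics of Operations Research}, 17:175--199, 1992.

\bibitem[Leh92b]{Leh92b}
E.~Lehrer. Two-player repeated games with nonobservable actions and observable
payoffs. \emph{Mathematics of Operations Research}, 17:200--224, 1992.

\bibitem[MHC03]{MHC03}
O.~Madani, S.~Hanks and A.~Condon. On the undecidability of probabilistic
planning and related stochastic optimization problems. \emph{Artificial
Intelligence}, 147:5--34, 2003.

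\bibitem[Mar86]{Mar86}
K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Transactions on
Information Theory}, 32:445--446, 1986.

\bibitem[MSZ15]{MSZ15}
J.-F.~Mertens, S.~Sorin and S.~Zamir. \emph{Repeated Games}. Cambridge
University Press, 2015.

\bibitem[O'D14]{OD14}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press,
2014.

\bibitem[QC26]{QC26}
\emph{The uncomputability of quantum capacity}. Preprint, arXiv:2612.19998.

\bibitem[RT04]{RT04}
J.~Renault and T.~Tomala. Communication equilibrium payoffs in repeated games
with imperfect monitoring. \emph{Games and Economic Behavior}, 49:313--344,
2004.

\bibitem[RT11]{RT11}
J.~Renault and T.~Tomala. General properties of long-run supergames.
\emph{Dynamic Games and Applications}, 1:319--350, 2011.

\bibitem[Tom98]{Tom98}
T.~Tomala. Pure equilibria of repeated games with public observation.
\emph{International Journal of Game Theory}, 27:93--109, 1998.

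\bibitem[UW11]{UW11}
M.~Ummels and D.~Wojtczak. The complexity of Nash equilibria in limit-average
games. In \emph{CONCUR'11}, LNCS~6901, 482--496, 2011.

\bibitem[WW10]{WW10}
S.~Winkler and J.~Wullschleger. On the efficiency of classical and quantum
oblivious transfer reductions. In \emph{CRYPTO'10}, LNCS~6223, 707--723, 2010.

\end{thebibliography}

\end{document}
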